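# THE ERRORS OF THE KANERVA ASSOCIATIVE MEMORY CAN BE EXPONENTIALLY HARD TO FIND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Kanerva associative memory loaded with random words close to the sphere packing bound reads any given address in a sphere of attraction correctly with high probability, yet the sphere contains addresses that it misreads. We ask how many reads are needed to find one. The reader knows the memory locations and one stored pair, sees only the output words, and chooses its addresses adaptively. It is shown that, apart from boundary cases, there are two phases. In the first, crosstalk masks the stored words, and exponentially many reads are needed at every fixed radius below the radius of attraction. In the second, polynomially many reads find a misread well inside the sphere. Formulas for the phase boundary are given. At storage rates just below the sphere packing bound, Chou's optimal parameters lie in the first phase. Any fixed increase in the growth rate of the number of locations moves the memory into the second phase, once the storage rate is close enough to the bound.

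## ASSOCIATIVE MEMORY AND ITS READER

An associative memory stores pairs $(X^{(j)},Y^{(j)})$, where the address $X^{(j)}$ lies in $\{\pm1\}^n$ and the datum $Y^{(j)}$ lies in $\{\pm1\}^m$. Single out the pair $j=0$. Call an address near $X^{(0)}$ a *misread* if the memory's output there differs from $Y^{(0)}$.

Chou [1] defines error correction at radius $\delta$ as the absence of misreads within Hamming distance $\delta n$. He shows that the Kanerva memory [2] can store $2^{Rn}$ random pairs for any $R<1-h(\delta)$, where $h$ is the binary entropy function in bits. His theorem, however, treats each address of the sphere separately, and it cannot hold for all of them at once. For example, if $\delta<1/4$ and $R>1-h(2\delta)$, a typical sphere meets other spheres that carry different data. Over a wide range of rates, then, misreads are rare but present. Can anyone find them?

To make the question precise, let a *reader* be a randomized strategy that presents addresses one at a time and observes the outputs. It knows the design of the memory, including its random locations, and the pair $(X^{(0)},Y^{(0)})$. Each address may depend on all earlier outputs, and computation is free. The reader cannot write or inspect the weights. It *finds* a misread if it presents one.

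Earlier results on associative memory do not settle this question. The exponential capacities of dense associative memories in [3,4] concern errors chosen independently of the other stored words. The guarantees against all error patterns in [5,6] concern polynomially many words.

The idea of limiting the resources of whoever chooses the errors is due to Lipton [7]. Adaptive queries are known to break linear sketches [8] and locality-sensitive hashing in Hamming space [9], which is the closest precedent for our attack. Data structures can be redesigned to resist such queries [10,11]. Głuch and Urbanke [12] prove query lower bounds for attacks on some classifiers, including a nearest neighbor rule in the plane. Here the memory is left unaltered, with no added noise or secret key, and we locate the boundary between polynomial and exponential numbers of reads.

## THE KANERVA ASSOCIATIVE MEMORY

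Fix $0<\rho<1/2$, $\kappa>1-h(\rho)$ and $0<R<1$. Put $r=\lfloor\rho n\rfloor$, $k=2^{\lfloor\kappa n\rfloor}$ and $M=\lfloor2^{Rn}\rfloor$, and let $m$ be at most polynomial in $n$. The locations $Z=(z_1,\dots,z_k)$ in $\{\pm1\}^n$, the addresses $X^{(0)},\dots,X^{(M)}$ and the data $Y^{(0)},\dots,Y^{(M)}$ are independent and uniform.

Let $d$ be Hamming distance, $B(x)$ the ball of radius $r$ about $x$, and $K(x,y)$ the number of $i$ with $z_i\in B(x)\cap B(y)$. Bit $l$ of the output at $x$ is

$$\operatorname{sgn}\sum_{j=0}^M Y^{(j)}_lK(X^{(j)},x),\tag{1}$$

where $\operatorname{sgn}0=1$. We refer to the terms with $j\ge1$ as *crosstalk*.

Define $\alpha\in(0,1/2)$ by $h(\alpha)=1-R$. A typical address is at distance about $\alpha n$ from the nearest stored address. We assume throughout that $\alpha<2\rho$, so that their two balls intersect.

Let $p(t)$ be the probability that a location lies in $B(x)\cap B(y)$ when $d(x,y)=t$. Write $\mu=p(0)$ and $\bar K(x,y)=kp(d(x,y))$. The exponent of $p$ will be

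$$a(\tau)=\tau+(1-\tau)h\!\left(\frac{\rho-\tau/2}{1-\tau}\right)-1,\qquad0\le\tau\le2\rho .$$

Its derivative $\frac12\log_2\bigl(1-(1-2\rho)^2/(1-\tau)^2\bigr)$ is negative and decreasing. The functions $w_1=a+h-1$ and $w_2=2a+h-1$ are therefore strictly concave. Differentiation places their respective maxima at

$$\beta=2\rho(1-\rho)\qquad\text{and}\qquad\gamma=\tfrac34-\sqrt{\tfrac9{16}-2\rho(1-\rho)}<\beta ,$$

and $w_1(\beta)=2a(0)$. Our assumption on $\kappa$ says that $\kappa+a(0)>0$. Define

$$\ell=\kappa+a(\alpha),\qquad s_1=R+\kappa+\max_{\tau\ge\alpha}w_1(\tau),\qquad s_2=R+2\kappa+\max_{\tau\ge\alpha}w_2(\tau),\tag{2}$$

and $s=\max\{s_1,s_2\}$. At a typical address the nearest word contributes about $2^{n\ell}$ to (1), and the crosstalk is at most about $2^{ns/2}$. Note that $s_1\ge\ell$, with equality exactly when $\alpha\ge\beta$. Likewise $s_2\ge2\ell$, with equality exactly when $\alpha\ge\gamma$.

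Below, $n$ is large and $C$ denotes constants independent of $n$. We write $u\ll v$ if $u\le2^{-\eta n}v$ for some fixed $\eta>0$, uniformly in any addresses involved.

*Lemma 1:*

(i) The difference $p(t)-p(t+1)$ is zero for odd $t$. For even $t\le 2r$ it equals
$$q(t)=2^{-n}\binom t{t/2}\binom{n-t-1}{r-t/2}.$$
For $t\le2r$, both $p(t)$ and (when $t$ is even) $q(t)$ equal $2^{na(t/n)+O(\log n)}$.

(ii) With probability at least $1-2^{-n}/k$,
$$|K(x,y)-\bar K(x,y)|\le C\Bigl(\sqrt{n\bar K(x,y)}+n\Bigr)\quad\text{for all }x,y.\tag{3}$$

(iii) For every $A$ there is an $A'$ with the following property. At a fixed address and output bit, the crosstalk from any fixed set of words exceeds $n^{A'}2^{ns/2}$ in magnitude with probability at most $n^{-A}$.

*Proof:* (i) Let $y$ differ from $x$ in $t$ coordinates, and let $y'$ differ from $x$ in these and one more. Suppose $z$ differs from $x$ in $i$ of the $t$ coordinates, in $b\in\{0,1\}$ at the extra one, and in $j$ others. Then $z\in B(x)\cap B(y)$ means $j+b+\max(i,t-i)\le r$, while $z\in B(x)\cap B(y')$ means $j+\max(i+b,t-i+1-b)\le r$.

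These conditions agree if $i>t/2$. They agree after replacing $b$ by $1-b$ if $i<t/2$. If $i=t/2$, the second loses exactly the points with $b=0$ and $j=r-t/2$. The estimates follow from Stirling's formula, since $a$ decreases and $p(t)=0$ for $t>2r$.

(ii) Apply Bernstein's inequality to each binomial variable $K(x,y)$ and take a union bound.

(iii) For a large constant $L$, the probability that some word lies within $\alpha n-L\log n$ of the address is at most $n^{-A}/2$. The signs are independent, so the contribution of the more distant words has second moment at most
$$M\sum_{t>\alpha n-L\log n}2^{-n}\binom nt\bigl(kp(t)+k^2p(t)^2\bigr)\le n^{O(1)}2^{ns}.$$
Now apply Chebyshev's inequality. ∎

By Lemma 1, each fixed error pattern of weight at most $\delta n$ is corrected with probability tending to one, provided $0<\delta<2\rho$ and

$$2(\kappa+a(\delta))>\max\{s,0\}.\tag{4}$$

Since $s\ge2\ell$, this forces $\delta<\alpha$. Chou's condition $R<C_{\rho,\kappa}(\delta)$ is the inequality $2(\kappa+a(\delta))>s$ with the maxima in (2) extended to all $\tau$. His optimal access radius $\rho_0(\delta)$ is the $\rho$ for which $\gamma=\delta$, and his optimal location exponent is $\kappa_0=2a(0)-w_2(\gamma)$.

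## THE NUMBER OF READS NEEDED TO FIND A MISREAD

Call the memory *masked* if $\alpha<\gamma$ or $s_1>2\ell$, that is, if $s>2\ell$. Call it *exposed* if $\alpha>\gamma$ and $s_1<2\ell$. Only boundary values of the parameters belong to neither class.

*Theorem 1:* Suppose the memory is masked, $s_1\ne0$, and $\delta$ satisfies (4). There is a $c>0$ such that, for all sufficiently large $n$, every reader making at most $2^{cn}$ reads finds a misread within $\delta n$ of $X^{(0)}$ with probability at most $2^{-cn}$. If $\delta>\alpha/2$, such misreads nevertheless exist with probability tending to one.

*Theorem 2:* Suppose the memory is exposed, in which case (4) holds for every $0<\delta<\alpha$. For every $\delta>\alpha(1-\alpha)$, some reader making polynomially many reads finds a misread within $\delta n$ of $X^{(0)}$ with probability tending to one. This reader uses one output bit and does not need to know $Z$.

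*Proofs:* See the next two sections.

*Interpretation:* In the masked phase, adaptivity does not reduce the radius (4), even with exponentially many reads at a small enough rate. In the exposed phase, polynomially many reads reduce it from $\alpha$ to at most $\alpha(1-\alpha)$.

The distinction between crosstalk dominated by a few words and crosstalk spread over many is familiar from the random energy analysis of dense memories [4]. The idea that other records can serve as protective noise appears in noiseless database privacy [13]. The theorems show that this distinction determines what an adaptive reader can do.

For $\gamma\le\alpha\le\beta$, (2) gives

$$2\ell-s_1=\kappa-\kappa_0-\bigl(w_2(\gamma)-w_2(\alpha)\bigr).\tag{5}$$

Thus the point $\alpha=\gamma$, $\kappa=\kappa_0$, at which Chou's bound meets the sphere packing bound, is the corner of the exposed region. Fix $0<\delta<1/2$, and note that $\kappa_0+a(\gamma)=w_1(\beta)-w_1(\gamma)>0$. There are three consequences.

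First, *the optimal parameters resist adaptive readers.* Take $\rho=\rho_0(\delta)$, $\kappa=\kappa_0$, and $R$ below but sufficiently close to $1-h(\delta)$. The memory is masked by (5), and
$$s=s_1=2(\kappa_0+a(\delta))-(1-h(\delta)-R)>0 .$$
So (4) holds and both parts of Theorem 1 apply. Finding a misread takes $2^{\Theta(n)}$ reads.

Second, *spare locations destroy this resistance.* Keep $\rho=\rho_0(\delta)$ and take any $\kappa>\kappa_0$. For $R$ below but sufficiently close to $1-h(\delta)$, the quantity (5) is positive and $\alpha(1-\alpha)<\delta$, so Theorem 2 applies. The extra locations that protect against component failures in [1] also remove the sampling noise that was hiding the words. For example, take $\delta=0.1$, $R=0.5$ and $\rho=\rho_0(\delta)\approx0.0757$. The number of reads needed is exponential at $\kappa=\kappa_0\approx0.768$ and polynomial at $\kappa=0.78$.

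Third, *every positive rate $R<1-h(\delta)$ can be protected, however many spare locations there are.* Choose $\rho$ so that $\gamma$ is slightly larger than $\alpha$, and take any $\kappa\ge\kappa_0$. Then the memory is masked and $s=s_2\ge s_1>0$. Condition (4) becomes $2a(\delta)>R+w_2(\gamma)$. It holds by continuity, because at $\gamma=\alpha$ it reads $a(\delta)>a(\alpha)$.

## CROSSTALK AS A MASK

We prove the lower bound in Theorem 1. The main case is $s_1>0$, which we assume until the end of the section. The plan is to show that the reader cannot distinguish the crosstalk from a Gaussian field, and that this field causes no misread anywhere in the sphere.

We have $\alpha<\beta$, since otherwise $s_1=\ell>0$ and $s=2\ell$. Hence $s_1=R+\kappa+2a(0)$. With $X$ uniform, define

$$\Gamma(x,y)=M\mu\bar K(x,y)+\mathbf 1\{\alpha<\gamma\}\,M\,E_X\bigl[\bar K(X,x)\bar K(X,y)\bigr].$$

Both terms are positive semidefinite, and $\sigma^2=\Gamma(x,x)=2^{ns+O(\log n)}$.

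Since the memory is masked, we can choose $0<\alpha'<\alpha$ so that $\kappa+a(\alpha')<s/2$. If $\alpha\ge\gamma$, we can also require $R+2\kappa+\max_{\tau\ge\alpha'}w_2(\tau)<s$. Put
$$K'(X,x)=K(X,x)\,\mathbf 1\{d(X,x)>\alpha'n\}.$$

The reader knows $Z$, so we need estimates that hold at all addresses simultaneously.

*Lemma 2:* With probability at least $1-2^{1-n}$ over $Z$, (3) holds, $\max K'\ll\sigma$, and
$$\bigl|M\,E_X[K'(X,x)K'(X,y)]-\Gamma(x,y)\bigr|\ll\sigma^2\quad\text{for all }x,y.$$

*Proof:* Under (3), $\max K'\le2kp(\lceil\alpha'n\rceil)+Cn$. This is $\ll\sigma$ and also $\ll k\mu$. Since $K'\le k$ always, Lemma 1(ii) gives $E\max K'\ll k\mu$.

Work in the space of functions of $X$ with $\langle f,g\rangle=E_X[fg]$. Let
$$\psi_x(z)(X)=\mathbf 1\{z\in B(x)\cap B(X),\ d(X,x)>\alpha'n\}.$$
Then $\|\psi_x(z)\|^2\le\mu$, and $K'_x=K'(\cdot,x)$ equals $\sum_i\psi_x(z_i)$. Hence
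$$E_Z\langle K'_x,K'_y\rangle=kE_z\langle\psi_x(z),\psi_y(z)\rangle+(1-1/k)\langle E_ZK'_x,E_ZK'_y\rangle .$$

The first term differs from $\mu\bar K(x,y)$ by at most $2^{n(\kappa+w_1(\alpha'))+O(\log n)}\ll k\mu^2$. If $\alpha\ge\gamma$, the second term is $\ll\sigma^2/M$ by the choice of $\alpha'$. If $\alpha<\gamma$, then $\|E_ZK'_x-\bar K(\cdot,x)\|\ll\|\bar K(\cdot,x)\|$, because $w_2(\alpha')<w_2(\gamma)$. So the mean is within the required distance of $\Gamma(x,y)/M$.

For concentration we use Talagrand's inequality [14, Theorem 1.4]. Let $T=\sup_f\sum_if(z_i)$, where the $z_i$ are independent and $f$ ranges over a countable class. If $|f|\le U$ and $E\sup_f\sum_if(z_i)^2\le V$, then
$$P\{|T-ET|\ge t\}\le C\exp\bigl(-\min\{t^2/V,\,t/U\}/C\bigr)$$
with a universal $C$.

Take $f=\langle g,\psi_x\pm\psi_y\rangle$, with $g$ in a countable dense subset of the unit ball. Then $T=\|K'_x\pm K'_y\|$, and we may take $U=2\sqrt\mu$. By the Cauchy–Schwarz inequality,
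$$\sum_i\langle g,\psi_x(z_i)\rangle^2\le\mu E_X[g^2K'_x]\le\mu\max K',$$
so we may take $V=4\mu E\max K'$. Thus $U^2+V\ll k\mu^2\le\sigma^2/M$.

For a small enough $\eta>0$, a deviation $t=2^{-\eta n}\sigma/\sqrt M$ therefore has doubly exponentially small probability. Also $\operatorname{Var}T\le C(U^2+V)$ and $ET^2\le C\sigma^2/M$. A union bound gives $|T^2-ET^2|\ll\sigma^2/M$ for all $x,y$ and both signs. Polarization completes the proof. ∎

A reader that could steer the sum (1) very close to zero might detect very small terms through its sign. The next lemma will rule this out.

*Lemma 3:* For every $\epsilon>0$ there is a $c>0$ such that, for large $n$ and any real coefficients $\lambda_x$ of which at most $Q=2^{cn}$ are nonzero,
$$\sum_{x,y}\lambda_x\lambda_y\Gamma(x,y)\ge2^{-\epsilon n}\sigma^2\max_x\lambda_x^2 .$$

*Proof:* By translation and scaling, assume that $\lambda_{\mathbf 1}=1$ at the all-ones address and that $|\lambda_x|\le1$. For $S\subseteq\{1,\dots,n\}$ put $\Lambda(S)=\sum_x\lambda_x\prod_{u\in S}x_u$. Let $\hat B(i)$ be the Fourier coefficient of the indicator of $B(\mathbf 1)$ at a set of size $i$.

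Each term of $\Gamma$ contributes to the quadratic form a nonnegative multiple of

$$\sum_iv(i)\operatorname*{avg}_{|S|=i}\Lambda(S)^2,\qquad v(i)=\binom ni\hat B(i)^e,\tag{6}$$

with $e=2$ or $e=4$. It contributes to $\sigma^2$ the same multiple of $\bar v=\sum_iv(i)$. So it suffices to bound (6) below by $2^{-\epsilon n}\bar v$.

We first find a window of levels on which $v$ is large, using standard facts about Krawtchouk polynomials [15]. We have $\hat B(u+1)=2^{-n}P(u)$, where $P$ is the Krawtchouk polynomial of degree $r$, orthogonal to lower degrees under the weight $\binom{n-1}u$. It satisfies $P(0)>0$. Its roots are real and symmetric about $(n-1)/2$, and the smallest is $u_1=(\frac12-\sqrt{\rho(1-\rho)})n+o(n)$.

Put $\phi(u)=\binom{n-1}uP(u)^2$. Orthogonality to $P(u)/(u-u_1)$ gives
$$\sum_{u>u_1}\phi(u)\le n\sum_{u>u_1}\frac{\phi(u)}{u-u_1}=n\sum_{u<u_1}\frac{\phi(u)}{u_1-u}.$$
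The function $P(u)^2/(u_1-u)$ decreases for $u<u_1$, so a term on the right with $u_1-u<1$ is at most $n\phi(u-1)$. Hence some integer $u_0<u_1$ has $\phi(u_0)\ge n^{-O(1)}\max\phi$.

Up to a common normalization and a factor between $1$ and $n$, the value $v(u+1)$ is $\phi(u)$ when $e=2$ and $\phi(u)^2/\binom{n-1}u$ when $e=4$. For $u_1\le u\le n-1-u_1$, both expressions are at most $n^{O(1)}$ times their values at $u_0$. By symmetry, there is therefore a level $1\le i^*<u_1+1$ with $v(i^*)\ge n^{-O(1)}\max_{i\ge1}v(i)$.

If $e=2$ then $\bar v=\mu$. If $e=4$ then $\bar v=E_X[p(d(X,\mathbf 1))^2]\ge2^{nw_2(\beta)-O(\log n)}$, where $w_2(\beta)=4a(0)+1-h(\beta)$. In both cases $\mu^e\ll\bar v$. Since $v(i)\le\binom ni\mu^e$, level zero is negligible and $i^*\ge c_0n$ for a fixed $c_0>0$.

The coefficients $\hat B(i)$ are positive and decreasing for $1\le i\le i^*$. So for a small fixed $\zeta<c_0/2$,

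$$v(i)\ge2^{-\epsilon n/2}\bar v\qquad\text{for all } i\in W=[i^*-\zeta n,\,i^*].\tag{7}$$

It remains to show that $\Lambda$ cannot be small throughout $W$. We borrow an analytic continuation argument from population recovery [16,17]. Let $S$ contain each coordinate independently with probability $(1-\theta)/2$. Then
$$E\Lambda(S)=\pi(\theta)=\sum_x\lambda_x\theta^{d(x,\mathbf 1)} .$$
This polynomial has $\pi(0)=1$ and modulus at most $Q$ on the unit disc.

For a nondegenerate closed interval $I\subset(0,1)$, the two-constants theorem [18] gives a $\nu>0$, depending only on $I$, with $|\pi(0)|\le Q^{1-\nu}\max_I|\pi|^\nu$. The values of $\theta$ that put $E|S|$ in the middle third of $W$ form an interval of length $2\zeta/3$ in $(0,1)$. It contains one of finitely many fixed intervals $I$. So one of these values has $|\pi(\theta)|\ge Q^{-C}$, where $C$ depends only on $\zeta$. For this $\theta$, Hoeffding's inequality gives
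$$\sum_{i\in W}\operatorname*{avg}_{|S|=i}\Lambda(S)^2\ge E\bigl[\Lambda(S)^2\mathbf 1\{|S|\in W\}\bigr]\ge Q^{-2C}-2Q^2\exp(-2\zeta^2n/9).$$
For small $c$ this is at least $2^{-\epsilon n/2}$. Combine it with (7). ∎

The third lemma uses Lindeberg's replacement method (see [19]). What allows adaptivity is that the error in replacing a word is charged only at the points actually probed.

Let $\Xi$ be a finite set, and call a function $F:\Xi\to\mathbb R$ a *field*. Consider a strategy that adaptively chooses $N$ probes $\xi_t\in\Xi$ and observes $o_t=F(\xi_t)+\omega g_t$. Here $0<\omega\le1$, and the $g_t$ are independent standard normal variables.

*Lemma 4:* Let $f$ be a fixed field and $G$ a centered Gaussian field with unit variances. Let $(V_j,\Delta_j)$, $1\le j\le M$, be IID pairs, each consisting of a field of mean zero and a subset of $\Xi$. Suppose that $b\le\omega/N$ and that, for all $\xi,\xi'$,
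$$|V_1(\xi)|\le b,\qquad\bigl|M\,E[V_1(\xi)V_1(\xi')]-E[G(\xi)G(\xi')]\bigr|\le b,\qquad M\,P\{\xi\in\Delta_1\}\le b .$$
Then the laws of the probes and observations under $F=f+\sum_jV_j$ and under $F=f+G$ differ in total variation by at most
$$C(N/\omega)^3\bigl(Nb+M^{-1/2}\log^{3/2}(2|\Xi|)\bigr).$$
Under the first field, some probe falls in $\bigcup_j\Delta_j$ with probability at most $CNb$.

*Proof:* Fix the strategy's coins and an event $\mathcal E$ determined by the observations. Let $\Phi(F)$ be its probability under a fixed field $F$, and let $E_F$ denote expectation in that run. The likelihood ratio of $F+v$ to $F$ is $\exp(T_1-T_2/2)$, where
$$T_1=\sum_tv(\xi_t)g_t/\omega,\qquad T_2=\sum_tv(\xi_t)^2/\omega^2 .$$

Put $y=(N/\omega)\max_t|v(\xi_t)|$ and $\bar g=\sum_t|g_t|/N$, so that $|T_1|\le y\bar g$ and $T_2\le y^2$. Let $H=C\exp(2\bar g)$, whose mean is bounded by a constant by Jensen's inequality. If $y\le1$, the likelihood ratio is at most $H$, and Taylor's formula gives

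$$\bigl|\exp(T_1-T_2/2)-1-T_1-\tfrac12(T_1^2-T_2)\bigr|\le Hy^3.\tag{8}$$

Write $\Phi(F+v)=\Phi(F)+D_1(v)+D_2(v)+D_3(v)$. Here $D_1(v)=E_F[\mathbf 1_{\mathcal E}T_1]$ is linear in $v$, $D_2(v)=\frac12E_F[\mathbf 1_{\mathcal E}(T_1^2-T_2)]$ is quadratic, and $D_3$ is the remainder.

Express $G$ as a sum of $M$ IID Gaussian fields $G_j$, and replace $V_j$ by $G_j$ one index at a time. At step $j$, condition on the sum $F$ of $f$ and all the other summands. The linear terms have mean zero. The means of the quadratic terms differ by at most $C(N/\omega)^2b/M$.

The run under $F$ is independent of $V_j$. Averaging (8) over $V_j$ first therefore gives
$$E|D_3(V_j)|\le(N/\omega)^3E_F\Bigl[H\sum_tE_{V_j}|V_j(\xi_t)|^3\Bigr]\le C(N/\omega)^3Nb/M .$$

For every $v$ we also have $|D_3(v)|\le C(N\|v\|_\infty/\omega)^3$. This follows from (8) if $N\|v\|_\infty\le\omega$, and otherwise by bounding $\Phi$, $D_1$ and $D_2$ separately. The Gaussian tail bound gives $E\|G_j\|_\infty^3\le C(\log(2|\Xi|)/M)^{3/2}$. Summing over $j$ proves the first assertion.

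For the second, condition on $F=f+\sum_{i\ne j}V_i$. The likelihood ratio is at most $H$, so the probability of probing $\Delta_j$ is at most
$$E_F\Bigl[H\sum_tP_{\Delta_j}\{\xi_t\in\Delta_j\}\Bigr]\le CNb/M .$$
Sum over $j$. ∎

*Proof of the lower bound in Theorem 1:* Fix a $Z$ satisfying Lemma 2, and fix $(X^{(0)},Y^{(0)})$. A probe is a pair $(x,l)$ of an address and an output bit. Set
$$f(x,l)=Y_l^{(0)}K(X^{(0)},x)/\sigma,\qquad V_j(x,l)=Y_l^{(j)}K'(X^{(j)},x)/\sigma,$$
and $\Delta_j=\{(x,l):d(X^{(j)},x)\le\alpha'n\}$. Let the fields $G(\cdot,l)$ be independent, each with covariance $\Gamma/\sigma^2$.

By Lemma 2 and $\alpha'<\alpha$, the three displayed hypotheses of Lemma 4 hold with $b=2^{-10\epsilon n}$ for some fixed $0<\epsilon<1$. Decreasing $\epsilon$ if necessary, we also have $M^{-1/2}\log^{3/2}(2|\Xi|)\le b$. Put $\omega=2^{-\epsilon n}$, and take $c\le\epsilon/5$ small enough for Lemma 3. We may assume that the reader presents exactly $\lfloor2^{cn}\rfloor$ distinct addresses, whatever answers it receives. Then $N=m\lfloor2^{cn}\rfloor\le2^{\epsilon n/4}$.

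Run the reader on the signs of the noisy observations, first with $F=f+G$. Condition on the exact field values and the noise at all earlier probes. These determine the next probe. The field there is conditionally Gaussian, with variance equal to the least mean square error of a linear prediction from the earlier values. By Lemma 3 this variance is at least $2^{-\epsilon n}$. Hence
$$P\{|o_t|\le n\omega\text{ for some }t\}\le Nn\omega2^{\epsilon n/2}\le n2^{-\epsilon n/4}.$$

Except with probability $\exp(-\Omega(n^2))$, we have $\|G\|_\infty\le n$ and all $|g_t|\le n$. By (3) and (4), $Y_l^{(0)}f(x,l)>2n$ whenever $d(x,X^{(0)})\le\delta n$. So, except with probability $O(n2^{-\epsilon n/4})$, every $|o_t|$ exceeds $n\omega$ and no wrong sign is observed in the sphere.

Both bounds in Lemma 4 are $O(2^{-6\epsilon n})$. The same conclusion therefore holds for $F=f+\sum_jV_j$. With a failure probability of the same order, we may also assume in that run that no probe falls in any $\Delta_j$ and that all $|g_t|\le n$.

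On these events, the truncation removes no term at any probe and the noise changes no sign. Every answer given to the reader is then the true output (1), so the run coincides with the run on the actual memory. The total failure probability, including that of Lemma 2, is at most $2^{-cn}$.

Finally suppose $s_1<0$. Then $M\mu\ll1$. Indeed, if $\alpha<\beta$ this follows from $R+\kappa+2a(0)<0<\kappa+a(0)$, and if $\alpha\ge\beta$ it follows from $\beta>\rho$.

Choose $\alpha'<\alpha$ with $R+\kappa+\max_{\tau\ge\alpha'}w_1(\tau)<0$, and define $K'$ as before. The quantity $E_XK'(X,x)$ is a sum of $k$ independent terms in $[0,\mu]$, and its mean is $\ll1/M$. By Bernstein's inequality, with probability at least $1-2^{-n}$ it is at most twice its mean plus $Cn\mu$ for every $x$. For such $Z$,
$$P_X\{K(X,x)>0\}\le P_X\{d(X,x)\le\alpha'n\}+E_XK'(X,x)\ll1/M .$$

Run the reader on the memory that holds only pair $0$. By (3) and (4), this memory has no misread in the sphere. The addresses presented are independent of the other words. For small $c$, a union bound shows that, with exponentially small failure probability, none of them shares a location with another word. The actual run is then the same. Decreasing $c$ if necessary gives the stated bound. ∎

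## FINDING A MISREAD

*Proof of existence in Theorem 1:* Fix $\tau$ with $\alpha<\tau<\min\{2\delta,1/2\}$. Consider the $j$ with $d(X^{(j)},X^{(0)})=\lfloor\tau n\rfloor$ and $Y_1^{(j)}\ne Y_1^{(0)}$. Their number is binomial, with mean tending to infinity.

For each such $j$, choose by a fixed rule an address $x_j$ on a shortest path from $X^{(0)}$ to $X^{(j)}$, at distance $\lfloor\delta n\rfloor$ from $X^{(0)}$. Since $0<\tau-\delta<\delta$, (3) and (4) show that both $K(X^{(0)},x_j)$ and $2^{ns/2}$ are $\ll K(X^{(j)},x_j)$.

The address $x_j$ is independent of $Z$ and of the remaining words. Their crosstalk there violates the bound of Lemma 1(iii) with conditional probability $o(1)$. By Markov's inequality, with probability tending to one some such $j$ has no violation. Its $x_j$ is a misread. ∎

The reader in Theorem 2 looks for an address at which word $0$ competes with just one other word. It then learns the coordinates whose flipping brings it closer to both.

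*Proof of Theorem 2:* Here $s=2\ell$, and $\ell>0$ because $\ell\le s_1<2\ell$. Take $A=3$ in Lemma 1(iii), and call crosstalk *small* if its magnitude is at most $n^{A'}2^{n\ell}$.

Let $t_0$ be the largest even integer below $\alpha n-L\log n$. The derivative of $a$ is negative and bounded away from zero. So for a large constant $L$, Lemma 1(i) gives $kq(t)\ge2n^{A'}2^{n\ell}$ for all even $t\le t_0$. Moreover $kp(t)-kp(t+2)=kq(t)$, and the errors (3) at distances $t$ and $t+2$ are $o(kq(t))$. Thus (3) implies the following rule.

> Suppose an address is at even distances $t$ and $t+2\le t_0$ from two stored words with opposite first bits, and the crosstalk from the remaining words is small. Then the first output bit is that of the nearer word.

Write $x^T$ for $x$ with the coordinates in $T$ flipped. One *trial* has three steps.

1. Choose $x$ uniformly at distance $t_0$ from $X^{(0)}$. Let $D$ be the set of coordinates where they differ.
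2. Read $x^{\{u,v\}}$ for every pair $\{u,v\}\subseteq D$. Join $u$ and $v$ by an edge if the first output bit differs from $Y_1^{(0)}$.
3. Take a largest clique $J'$ of this graph. Read $x^T$ for every $T\subseteq J'$ of even size with $|J'\setminus T|\le2$.

A trial uses $O(n^2)$ reads.

Call a trial and a word $j\ge1$ a *promising pair* if $d(X^{(j)},x)=t_0-2$ and $Y_1^{(j)}\ne Y_1^{(0)}$. This has probability $\pi_0=2^{-n-1}\binom n{t_0-2}$, and $M\pi_0\ge n^{-O(1)}$. For a promising pair, let $J\subseteq D$ be the set of coordinates where $x$ differs from both $X^{(0)}$ and $X^{(j)}$.

Call the pair *good* if $|J|\ge\alpha^2n-n^{2/3}$ and the crosstalk from words other than $0$ and $j$ is small at the following addresses: those of step 2, and all $x^T$ with $T\subseteq J$ and $|J\setminus T|\le2$.

Given that the pair is promising, $|J|$ is hypergeometric with mean $\alpha^2n-O(\log n)$. The $O(n^2)$ addresses just listed are independent of $Z$ and of the remaining words. So a promising pair is good with conditional probability $1-o(1)$.

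Suppose that (3) holds and that a trial has a good pair. If $u,v\in J$, then $x^{\{u,v\}}$ is at distance $t_0-2$ from $X^{(0)}$ and $t_0-4$ from $X^{(j)}$. By the rule, $u$ and $v$ are joined. If $u,v\in D\setminus J$, the distances are $t_0-2$ and $t_0$, so they are not joined.

It follows that $|J'|\ge|J|$ and that $J'$ has at most one element outside $J$. Step 3 therefore reads some $x^T$ with $T\subseteq J$ of even size and $|J\setminus T|\le2$. This address is at distance $t_0-|T|$ from $X^{(0)}$ and $t_0-|T|-2$ from $X^{(j)}$. By the rule it is a misread, and
$$t_0-|T|\le\alpha(1-\alpha)n+o(n)<\delta n .$$

It remains to obtain a good pair. Perform $I$ independent trials, where $I$ is polynomial in $n$ and $IM\pi_0\ge n$. With probability tending to one, their starting points are pairwise at distance at least $\alpha(1-\alpha)n$. Condition on such points and on pair $0$.

Consider a uniform address at distance $t_0-2$ from one starting point. Its mean distance from any other starting point is $t_0+\Omega(n)$. By the hypergeometric tail bound, it is at distance $t_0-2$ from that point too with exponentially small probability. By inclusion and exclusion, each word therefore belongs to a promising pair with probability at least $I\pi_0/2$, independently of the other words.

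So with probability tending to one there are at least $IM\pi_0/3$ promising pairs. The expected number of promising pairs that are not good is $o(IM\pi_0)$. By Markov's inequality, a good pair exists with probability tending to one. ∎

## CONCLUSION

We asked whether the misreads of a Kanerva memory holding random words can be found by reading it. Under the stated assumptions, and away from boundary cases, the answer depends on whether the nearest stored word stands out from the crosstalk at a typical address. If it does not, exponentially many adaptive reads are needed. If it does, polynomially many suffice at every radius above $\alpha(1-\alpha)$. In particular, every rate below the sphere packing bound is attainable against adaptive readers with a suitably small exponential budget, and adding locations can make the memory less secure.

We have not determined the best constant $c$ in Theorem 1, the behavior in the boundary cases (including $s_1=0$), or whether the radius $\alpha(1-\alpha)$ in Theorem 2 can be lowered.

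## REFERENCES

1. P.A. Chou, "The capacity of the Kanerva associative memory is exponential," *Neural Information Processing Systems*, 1987. Full version: "The capacity of the Kanerva associative memory," *IEEE Transactions on Information Theory* 35, 1989.
2. P. Kanerva, *Sparse Distributed Memory*, MIT Press, 1988.
3. M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, "On a model of associative memory with huge storage capacity," *Journal of Statistical Physics* 168, 2017.
4. C. Lucibello and M. Mézard, "The exponential capacity of dense associative memories," *Physical Review Letters* 132, 2024.
5. J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks* 1, 1988.
6. M. Gaikwad, "Algorithmic analysis of dense associative memory: finite-size guarantees and adversarial robustness," arXiv:2604.12811, 2026.
7. R.J. Lipton, "A new approach to information theory," *STACS*, 1994.
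8. M. Hardt and D.P. Woodruff, "How robust are linear sketches to adaptive inputs?" *STOC*, 2013.
9. M. Kapralov, M. Makarov, and C. Sohler, "On the adversarial robustness of locality-sensitive hashing in Hamming space," arXiv:2402.09707, 2024.
10. M. Naor and E. Yogev, "Bloom filters in adversarial environments," *CRYPTO*, 2015.
11. A. Andoni, T. Haris, E. Kelman, and K. Onak, "Efficient algorithms for adversarially robust approximate nearest neighbor search," arXiv:2601.00272, 2026.
12. G. Głuch and R. Urbanke, "Query complexity of adversarial attacks," arXiv:2010.01039, 2020.
13. R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," *ASIACRYPT*, 2011.
14. M. Talagrand, "New concentration inequalities in product spaces," *Inventiones Mathematicae* 126, 1996.
15. V.I. Levenshtein, "Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces," *IEEE Transactions on Information Theory* 41, 1995.
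16. A. De, R. O'Donnell, and R.A. Servedio, "Sharp bounds for population recovery," *Theory of Computing* 16, 2020.
17. Y. Polyanskiy, A.T. Suresh, and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.
18. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995, Section 4.3.
19. S. Chatterjee, "A generalization of the Lindeberg principle," *Annals of Probability* 34, 2006.
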